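# Polynomial-time estimation and posterior sampling in the Shape Invariant Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Shape Invariant Model, in which $n$ randomly translated copies of a shape $f^0$ are observed in white noise of fixed level, and the law $g^0$ of the translations is unknown. For shapes of Sobolev smoothness $s\ge 1$, Bontemps and Gadat built a posterior that contracts around the law of the curves at a polynomial Hellinger rate, and asked for an algorithm to approximate it.

We show that a pair $(\hat f,\hat g)$ with a polynomial Hellinger rate over a Sobolev ball can be computed in polynomial time if and only if NP = RP. We give a polynomial-time estimator with rate $\exp(-c\sqrt{\log n})$. Under the randomized exponential time hypothesis, no pair computed in polynomial time reaches $\exp(-C\sqrt{\log n\log\log n})$. Unless NP = RP, at a Baire-generic truth no posterior with a polynomial contraction rate can be sampled in polynomial time, whatever the prior. The bounds on the rate also hold for estimating $f^0$ up to translation, on a class of stably identified pairs where a polynomial rate is statistically possible.

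## 1. Introduction

The Shape Invariant Model (SIM) describes curves that share one shape and differ by a random translation and by noise. It is the simplest deformable template model of pattern theory. Under the name of multi-reference alignment, it is also a test case for cryo-electron microscopy.

Its statistical side has been studied at length. Bigot and Gadat [BG10] found minimax rates when the law of the shifts is known. Rates for band-limited signals are given in [BNR20, DFZ24]. Efficient moment methods exist for signals with non-vanishing Fourier coefficients [PWB+19, ABL+19], and for compactly supported signals under conditions on their Fourier transform [ALSS25]. Bontemps and Gadat [BG12] treated an arbitrary Sobolev shape with an arbitrary unknown shift law. Their posterior contracts around the law of the curves at the rate $n^{-s/(2s+2)}\log n$. They close by asking for a stochastic algorithm to approximate it, in the spirit of the parametric SAEM algorithm of [AKT10].

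We prove that no polynomial-time algorithm does this unless NP = RP. We also determine what polynomial time allows. Under the randomized exponential time hypothesis, the best Hellinger rate of an efficiently computed pair $(\hat f,\hat g)$ over a Sobolev ball is
$$\exp\big(-(\log n)^{1/2+o(1)}\big).$$
This is slower than every power of $n$ and faster than every power of $\log n$.

The closest earlier hardness result is that of Bandeira, Charikar, Singer and Zhu [BCSZ14]. They show that optimal alignment is NP-hard for arbitrary input vectors, which need not come from the model. For sparse signals, [BMS22] gives numerical evidence of a computational gap. For general Gaussian mixtures in high dimension, hardness follows from lattice assumptions [BRST21]. In Bayesian inverse problems, [BMNW23] gives lower bounds for local Markov chains. In PAC learning, NP-hardness of proper learning goes back to [PV88], and sample–time tradeoffs were recently derived from it for specially built classes [BKST25]. Our lower bounds hold against all polynomial-time algorithms, for independent observations drawn from the SIM itself.

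The idea is to hide the solution of a Boolean system in the Fourier phases of $f^0$. The shift law is chosen so that each curve acts as one round of a zero-knowledge proof. Moments up to a large order $r$ can be reproduced without the solution, so the sample can be simulated. Yet any pair $(f,g)$ that fits the moments of order at most four must contain the solution, because $g$ is nonnegative.

The simulation follows the pattern of Goldreich, Micali and Wigderson [GMW91]. Our local tests use secret sharing [Sha79] and the multiplication of shares from [BGW88], in the manner of private circuits [ISW03]. Locally simulatable proofs and secret sharing were used for other hardness results in [BrG20] and [Hir22]. The new point is to realise such a proof with a single translation parameter, using frequencies of size only $\exp(O(r\log (rN)))$ for $N$ unknowns. This size is what produces the exponent $1/2$.

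Section 2 describes the model and states the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists open questions. Facts on Gaussian mixtures and two technical proofs are in the appendices.

## 2. Model, notations and main results

### 2.1 Statistical settings

**Shape Invariant Model.** Let $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(t)=e^{2\pi \mathrm i t}$. For $t\in\mathbb T$, $|t|$ is the distance to $0$. We observe $n$ independent complex curves
$$dY^l(t)=f(t-\tau_l)\,dt+dW^l(t),\qquad \tau_l\sim g .$$
Let $\theta_k=\theta_k(f)$ be the Fourier coefficients of $f$, and put $(\theta\bullet\tau)_k=\theta_k\chi(-k\tau)$. In the Fourier domain, one curve is
$$Y=X+\xi,\qquad X=\theta\bullet\tau,\qquad \xi_k\ \text{i.i.d.}\ \mathcal N_{\mathbb C}(0,1).$$
Its law is $\mathbb P_{f,g}$. This law is unchanged when $f$ and $g$ are translated in opposite directions.

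Let $\Gamma$ be the law of $\xi$. For $\vartheta\in\ell^2$, the vector $\vartheta+\xi$ has $\Gamma$-density $\Lambda_\vartheta(y)=\exp(2\Re\langle\vartheta,y\rangle-\|\vartheta\|^2)$, and
$$\int\Lambda_\vartheta\Lambda_{\vartheta'}\,d\Gamma=\exp(2\Re\langle\vartheta,\vartheta'\rangle).\tag{2.1}$$
The density of $\mathbb P_{f,g}$ is $\Lambda_{f,g}=\mathbb E\Lambda_X$.

**Functional setting.** Fix rational numbers $s\ge1$ and $A>0$, and put $\sigma=\lceil s\rceil+1$. The space $\mathcal H_s$ has norm $\|f\|_s^2=\sum_k(1+|k|^{2s})|\theta_k|^2$. The set $\mathfrak M$ of probability measures on $\mathbb T$ carries the weak topology. We write
$$\Theta=\mathcal H_s\times\mathfrak M,\qquad \Theta(A)=\{(f,g)\in\Theta:\|f\|_s\le A\}.$$

**Losses.** We use $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $d_H^2/2\le d_{TV}\le d_H$. The *fitting loss* and the *Fréchet distance* are
$$\ell(f';f,g)=\inf_{g'\in\mathfrak M}d_H(\mathbb P_{f',g'},\mathbb P_{f,g}),\qquad d_F(f',f)=\inf_\tau\|f'(\cdot-\tau)-f\|_{L^2}.$$
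A lower bound for $\ell(\hat f;f,g)$ is also a lower bound for the Hellinger loss of any pair $(\hat f,\hat g)$.

An estimator *attains the rate* $\rho_n$ on a set if, for all large $n$ and uniformly on that set, its loss is at most $\rho_n$ with probability at least $1/2$. A *polynomial rate* is $n^{-\alpha}$ for some $\alpha>0$.

### 2.2 Computational settings

An *efficient estimator* is a probabilistic Turing machine that may request binary digits of the Fourier coefficients of the curves, and that stops in time polynomial in $n$. It returns a trigonometric polynomial $\hat f$ with rational coefficients. In our upper bounds it also returns a finitely supported $\hat g$.

We use the assumption NP ≠ RP and the following stronger one.

**(H)** For some $\delta_0\in(0,1)$, no randomized algorithm decides the satisfiability of Boolean circuits of size $N$ in time $O(2^{N^{\delta_0}})$.

The randomized exponential time hypothesis implies (H). We set
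$$\rho_n(C)=\exp\big(-C\sqrt{\log n\,\log\log n}\big).$$

### 2.3 Main results

#### 2.3.1 Rates in polynomial time

**Theorem 2.1.**

*i) There are $c=c(s)>0$ and an efficient estimator $(\hat f,\hat g)$ with values in $\Theta(2A)$ such that*
$$\sup_{(f,g)\in\Theta(A)}\Pr\Big(d_H(\mathbb P_{\hat f,\hat g},\mathbb P_{f,g})>e^{-c\sqrt{\log n}}\Big)\longrightarrow0 .$$

*ii) Some estimator with values in $\Theta(2A)$ satisfies the same statement with $n^{-1/21}$ in place of $e^{-c\sqrt{\log n}}$. If NP = RP, it can be taken efficient.*

The exponent $1/21$ is not optimised. Our main result is the following converse.

**Theorem 2.2.** *Let $(f^*,g^*)\in\Theta$ with $g^*$ absolutely continuous, let $\epsilon>0$, and put*
$$\mathcal U=\{(f,g):\|f-f^*\|_s<\epsilon,\ d_{TV}(g,g^*)<\epsilon\}.$$

*i) If NP ≠ RP, no efficient estimator attains a polynomial rate on $\mathcal U$ for the loss $\ell$.*

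*ii) Under (H), there is $C=C(s,\delta_0)$ such that no efficient estimator attains the rate $\rho_n(C)$ on $\mathcal U$ for the loss $\ell$.*

Since $\Theta(A)$ contains such a set $\mathcal U$, the two theorems give the equivalence with NP = RP and, under (H), the rate $\exp(-(\log n)^{1/2+o(1)})$. Remark 4.5 extends the lower bounds to smooth shift densities. Theorem 2.2 concerns procedures that return a shape. It says nothing about density estimators that leave the model.

#### 2.3.2 Posterior sampling

Contraction theorems are stated at a fixed truth, so we need hardness at a fixed truth too. Let $\Pi_n$ be priors on $\Theta$, and let $(\tilde f,\tilde g)$ be a draw from the posterior. An efficient estimator *samples the posterior* at $(f^0,g^0)$ if, for some $\alpha>0$ and all large $n$, its output can be coupled with this draw, given the data, so that
$$\Pr\big(d_F(\hat f,\tilde f)\le n^{-\alpha}\big)\ge 2/3 .$$
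This requirement is weak: it involves only the shape, up to translation, and it allows a constant error probability.

**Theorem 2.3.** *Assume NP ≠ RP. There is a dense $G_\delta$ subset of $\Theta$ at each point $(f^0,g^0)$ of which the following hold.*

*i) No efficient estimator attains a polynomial rate for $\ell$, even on the singleton $\{(f^0,g^0)\}$.*

*ii) For any priors $\Pi_n$ whose posterior contracts around $\mathbb P_{f^0,g^0}$ at a polynomial Hellinger rate, no efficient estimator samples the posterior.*

Theorem 2.2 of [BG12] states that their prior, built from Gaussian Fourier coefficients and a Dirichlet process, contracts at the rate $n^{-s/(2s+2)}\log n$ for $(f^0,g^0)\in\Theta$. Part ii) therefore applies to it.

#### 2.3.3 Recovery of the shape

Bontemps and Gadat also ask how Hellinger neighbourhoods relate to Fréchet neighbourhoods. The gap persists where this relation is of Hölder type. Let $\mathcal S(C_0,\gamma)$ be the set of $(f,g)\in\Theta(A)$ such that
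$$d_F(f',f)\le C_0\,d_H(\mathbb P_{f',g'},\mathbb P_{f,g})^\gamma\qquad\text{for all }(f',g')\in\Theta(2A).$$

**Theorem 2.4.** *There are $\gamma=\gamma(s)>0$ and $C_0=C_0(s,A)$ such that, on $\mathcal S(C_0,\gamma)$ and for the loss $d_F$:*

*i) some estimator attains a polynomial rate, and some efficient estimator attains $e^{-c\sqrt{\log n}}$ with $c>0$;*

*ii) an efficient estimator attains a polynomial rate if and only if NP = RP;*

*iii) under (H), no efficient estimator attains $\rho_n(C)$, for some $C=C(s,\delta_0)$.*

## 3. Proof of Theorem 2.1

We build a list of shapes and then select one of them together with a shift law. In this section $(f,g)\in\Theta(A)$, constants depend only on $s$ and $A$, $L$ is a large integer, and $\zeta=L^{-\sigma}$.

A *candidate* is a rational trigonometric polynomial of degree at most $L$ that passes a fixed numerical test of its norm. The test accepts when $\|f'\|_s\le 3A/2$ and rejects when $\|f'\|_s>2A$. A polynomial $f'$ of degree at most $L$ is *good* if
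$$|\theta_k(f')-\theta_k(f)|\le(4+4\pi A)\zeta\qquad(|k|\le L).$$
A good polynomial satisfies $\|f'-f\|_{L^2}\le C/L$ and $\|f'\|_s\le A+CL^{-1/2}$, so it passes the test.

### 3.1 Selection in a list

Identify a probability vector $w=(w_1,\dots,w_L)$ with the measure $\sum_jw_j\delta_{j/L}$. For a candidate $f'$, put $\vartheta_j=\theta(f')\bullet(j/L)$ and
$$R_n(f',w)=\sum_{i,j}w_iw_je^{2\Re\langle\vartheta_i,\vartheta_j\rangle}-\frac2n\sum_jw_j\sum_{l=1}^n\min\big(\Lambda_{\vartheta_j}(Y^l),L^2\big).$$

**Lemma 3.1.** *Let $\mathcal F$ be a fixed list of candidates containing a good one, and let $n\ge L^8\log(L|\mathcal F|)$. With probability at least $1-2/L$, every pair $(\hat f,\hat g)$ that minimises $R_n$ over $\mathcal F$ and $w$ to within $L^{-2}$ satisfies $d_H^2(\mathbb P_{\hat f,\hat g},\mathbb P_{f,g})\le C/L$.*

*Proof.* Each of the $L|\mathcal F|$ vectors $\vartheta_j$ satisfies $\mathbb E\Lambda_{\vartheta_j}(Y)^2\le C$. Truncation at $L^2$ therefore changes the mean by at most $CL^{-2}$. By Hoeffding's inequality, all the empirical means are within $L^{-2}$ of their expectations, except with probability at most $2L|\mathcal F|e^{-2n/L^8}\le2/L$. On this event, (2.1) gives, uniformly in $f'\in\mathcal F$ and $w$,
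$$R_n(f',w)=\|\Lambda_{f',w}-\Lambda_{f,g}\|^2_{L^2(\Gamma)}-\|\Lambda_{f,g}\|^2_{L^2(\Gamma)}+O(L^{-2}).$$

By (2.1) again, $\vartheta\mapsto\Lambda_\vartheta$ is Lipschitz from bounded subsets of $\ell^2$ to $L^2(\Gamma)$. Also $\tau\mapsto\theta\bullet\tau$ is $2\pi A$-Lipschitz. The first term is thus $O(L^{-2})$ for a good $f'$ and for $w$ obtained by rounding $g$ to the grid. It is then $O(L^{-2})$ for $(\hat f,\hat g)$ too. Finally, $d_H^2$ is at most the $L^2(\Gamma)$ distance between the densities. ∎

### 3.2 A short list

A set of integers is *dissociated* if its subset sums are distinct (see [TV06]). Such sets reduce the search to $O(\log L)$ phases.

**Lemma 3.2.** *There is $C_2=C_2(s)$ with the following property. For large $L$ and $n\ge\exp(C_2\log^2L)$, one can compute from $2n$ curves, in time polynomial in $n$, a list of at most $\exp(C_2\log^2L)$ candidates that contains a good one with probability at least $1-1/L$.*

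*Proof.* Use $n$ curves to estimate $|\theta_k|^2$ by the positive part $\hat\rho_k^2$ of the empirical mean of $|Y_k|^2-1$. By Chebyshev's inequality, $\big|\hat\rho_k-|\theta_k|\big|\le\zeta$ for all $|k|\le L$, except with probability at most $CL/(n\zeta^4)$. Let $E=\{|k|\le L:\hat\rho_k\ge2\zeta\}$. Then $|\theta_k|\ge\zeta$ on $E$, and $|\theta_k|\le3\zeta$ for the other $|k|\le L$.

Choose greedily a maximal dissociated set $B\subset E$. Its subset sums lie in $[-L^2,L^2]$, so $|B|\le\log_2(2L^2+1)$. By maximality, every $k\in E\setminus B$ can be written
$$k=\sum_{b\in B}c_{k,b}\,b,\qquad c_{k,b}\in\{-1,0,1\}.$$
Both $B$ and these coefficients are found in time polynomial in $L$. Consider the statistic
$$Y_k\prod_{b:\,c_{k,b}=1}\overline{Y_b}\prod_{b:\,c_{k,b}=-1}Y_b .$$
Its indices are distinct and the shift cancels, so its mean is the same product with $\theta$ in place of $Y$. This mean has modulus at least $\zeta^{|B|+1}$. The second moment is at most $\prod_j(1+|\theta_j|^2)\le e^{A^2}$.

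The other $n$ curves estimate all these means to within $\zeta^{|B|+2}$, except with probability at most $CL/(n\zeta^{2|B|+4})$. Writing $\theta_k=|\theta_k|\chi(\alpha_k)$, we obtain numbers $\hat\omega_k$ within $\zeta$ of $\alpha_k-\sum_bc_{k,b}\alpha_b$ in $\mathbb T$.

For each $(\alpha'_b)$ in the grid of mesh $\zeta/L$ in $\mathbb T^B$, form a polynomial with coefficients

- $\hat\rho_b\chi(\alpha'_b)$ for $b\in B$;
- $\hat\rho_k\chi(\hat\omega_k+\sum_bc_{k,b}\alpha'_b)$ for $k\in E\setminus B$;
- $0$ elsewhere.

Round these to within $\zeta$ and apply the norm test. At the grid point nearest to $(\alpha_b)$, all phase errors are at most $2\zeta$, so the polynomial is good. The list has at most $L^{(\sigma+1)|B|}$ elements. Since $|B|=O(\log L)$, a large $C_2$ gives both claims. ∎

*Proof of Theorem 2.1.* For i), take $L=\lfloor\exp(c'\sqrt{\log n})\rfloor$ with $c'=(2C_2)^{-1/2}$. Apply Lemma 3.2 to two thirds of the sample and Lemma 3.1 to the last third, returning $(0,\delta_1)$ if the list is empty. For fixed $f'$, $R_n(f',\cdot)$ is a convex quadratic function on the simplex, with bounded Hessian entries. The Frank–Wolfe method [FW56] minimises it to within $L^{-2}$ in $O(L^2)$ steps. The total time is polynomial.

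For ii), take $L=\lfloor n^{1/10}\rfloor$ and let $\mathcal F$ consist of all candidates with coefficients in $\zeta(\mathbb Z+\mathrm i\mathbb Z)$. Then $\log|\mathcal F|\le CL\log L$, and Lemma 3.1 gives the rate $Cn^{-1/20}$. We may restrict the weights to multiples of $L^{-4}$ and compute $R_n$ to within $L^{-3}$. The task is then to minimise a polynomial-time function over strings of polynomial length. If NP = RP, binary search and self-reduction do this in randomized polynomial time, with error probability tending to $0$. ∎

## 4. Proof of Theorems 2.2, 2.3 and 2.4

### 4.1 Local tests on shared secrets

A *Boolean system* $\Sigma$ of size $N$ has unknowns $b_1,\dots,b_N\in\{0,1\}$ and at most $N$ equations of the forms
$$b_i+b_j+2b_k-b_l=2,\qquad b_k=1 .$$
In the first form, $k$ and $l$ differ from each other and from $i,j$. That equation says that $b_k$ is the NAND of $b_i$ and $b_j$, and it determines $b_l$. Hence a circuit converts in polynomial time into a system whose solutions correspond bijectively to its satisfying inputs. For a prime $q\ge5$, a Boolean vector solves $\Sigma$ if and only if it solves $\Sigma$ modulo $q$.

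Fix $\Sigma$ and an integer $r\ge1$. Put
$$d=4r+4,\qquad m=3d,\qquad q\ \text{prime},\quad (N+d)^2<q\le2(N+d)^2 .$$

**Wires.** For $T\in\mathbb F_q^m$, let $p_T$ be the polynomial of degree less than $d$ with $p_T(i)=T_i$ for $1\le i\le d$. Put $U_i=T_{d+i}$ for $1\le i\le2d$. Let $\mathcal L$ consist of the linear forms
$$T\mapsto p_T(z)\quad(d<z\le2d+N)\qquad\text{and}\qquad T\mapsto U_1+\dots+U_{2d}.$$
We identify each form with a vector $h\in\{0,\dots,q-1\}^m$.

A *key* is a vector $x=(x_h)\in\mathbb F_q^{\mathcal L}$. Its entries for the two kinds of forms are also written $x_z$ and $x_*$. For a coordinate form $h$ we set $x_h=0$. The *wires* are the quantities
$$y_h=h\cdot T-x_h,$$
where $h$ is a coordinate form or belongs to $\mathcal L$. Explicitly, they are the $U_i$, the wire $y_*=\sum_iU_i-x_*$, and the *shares*
$$y_z=p_T(z)-x_z\qquad(1\le z\le2d+N),$$
where $x_z=0$ for $z\le d$.

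A key is *valid* if $x_*=0$, if $x_z=0$ for $d<z\le2d$, and if $(x_{2d+1},\dots,x_{2d+N})$ is a Boolean solution of $\Sigma$.

**Tests.** A *test* is a list of functions $\psi_1,\dots,\psi_{2d}$, each depending on at most two shares. Its $2d+1$ *checks* are
$$U_i=\psi_i(y)\quad(i\le2d),\qquad y_*=0 .$$
Each check involves at most three wires. We use three kinds of tests, none of which depends on the key.

* **(O)** All the $\psi_i$ vanish.

* **(L)** There is one test for each equation $\sum_zc_zx_z=b$ among those of $\Sigma$ and the equations $x_z=0$, $d<z\le2d$. By interpolation, $\sum_zc_zp(z)=\sum_{i\le d}\lambda_ip(i)$ for all $p$ of degree less than $d$. The list consists of the $\lambda_iy_i$, the at most four terms $-c_zy_z$, the constant $-b$, and zeros. Its sum is $\sum_zc_zx_z-b$.

* **(B)** There is one test for each $z>2d$. Choose $\lambda_i$ such that $F(z)=\sum_{i\le2d}\lambda_iF(i)$ for all $F$ of degree less than $2d$, and put
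$$\psi_i=\lambda_i(y_i-y_z)(y_i-y_z-1).$$
If $x_i=0$ for $i\le2d$, the sum is $x_z(x_z-1)$. To see this, take $F=(p_T-y_z)(p_T-y_z-1)$.

Number the tests $u=1,\dots,J$. We have $J\le1+d+2N\le q/4$.

A key *fits* a test if $x_*=0$ and $\sum_i\psi_i=0$ for every $T$. If $x$ fits $u$, let $\mu_{u,x}$ be the law of $T$ obtained by drawing $T_1,\dots,T_d$ independently and uniformly, and setting $U_i=\psi_i(y)$.

**Lemma 4.1.**

*i) A valid key fits every test. For each test $u$, a key $x^u$ fitting $u$ can be computed in polynomial time.*

*ii) If $x$ is not valid, there is a test for which every $T\in\mathbb F_q^m$ fails some check.*

*iii) Under $\mu_{u,x}$, all checks of $u$ hold. The joint law of any $d/2$ wires is the same for all keys $x$ that fit $u$.*

*iv) Any $d/2$ of the forms defining the wires are linearly independent over $\mathbb F_q$.*

*Proof.* i) The first claim follows from the sums computed above. The zero key fits (O) and (B). For a test (L), solve its single linear equation.

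ii) If all checks of a test hold, then $\sum_i\psi_i=x_*$. If $x_*\ne0$, use (O). Otherwise, if a linear equation fails, use its test (L). Otherwise some $x_z$ is not in $\{0,1\}$, and we use its test (B).

iii) The checks hold by construction. Each wire is a fixed function of at most two shares. Any $d$ shares are independent and uniform, whatever the key.

iv) Any $d$ evaluations of $p_T$ are independent forms. The $U_i$ and their sum use other coordinates, and their only relation involves all $2d+1$ of them. ∎

### 4.2 Construction of the shapes and of the shift laws

By shrinking $\mathcal U$, we may assume that $f^*$ and the density $g^*$ are trigonometric polynomials with rational coefficients. Let $K_0$ be the degree of $f^*$. From now on, $q$ exceeds a constant depending on $s,f^*,g^*,\epsilon$, and unnamed constants may depend on these. Put
$$D=q^{22},\qquad M=8D,\qquad K=M^{m+1},\qquad a=K^{-\sigma},\qquad\eta=1/q .$$
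Then $\log K\asymp r\log q$, with absolute constants.

The numbers $M\tau,\dots,M^m\tau$ will play the role of $T/q$, and $\tau$ itself will select the test.

**Shapes.** For a form $h$, put $k_h=\sum_{i=1}^mh_iM^i$. Let $S\subset[1,K)$ consist of the following frequencies:

* **(a)** $jM^i$, for $1\le j<M$ and $0\le i\le m$;
* **(b)** the nonzero numbers $q\sum_{i=1}^lh_iM^i$, for $h\in\mathcal L$ and $l\le m$;
* **(c)** $jk_h$, for $h\in\mathcal L$ and $1\le j<q$.

In (b) and (c), the digits in base $M$ are less than $q^2$, so there are no carries. By Lemma 4.1 iv), a frequency of type (c) determines $(j,h)$ and is of no other type.

Define $\phi_x(jk_h)=jx_h/q\in\mathbb T$ on type (c), and $\phi_x=0$ on types (a) and (b). For every wire $h$, including the coordinates,
$$jk_h\in S\quad\text{and}\quad\phi_x(jk_h)=jx_h/q\qquad(1\le j\le q).\tag{4.1}$$
Set
$$f_x(t)=f^*(t)+a\sum_{k\in S}\chi(\phi_x(k)+kt).$$
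Since $K_0<M$, for $k\in S$ we have $\theta_k(f_x)=a_k\chi(\phi_x(k))$. Here $a_k=a+\theta_k(f^*)$ does not depend on $x$, and $|a_k|\ge a$.

**Shift laws.** Let $\kappa$ be the probability density on $\mathbb T$ proportional to $\cos^{2D}(\pi t)$. It is a trigonometric polynomial of degree $D$. If $x$ fits $u$, put
$$g_{u,x}(\tau)=\kappa(\tau-u/q)\ \mathbb E_{T\sim\mu_{u,x}}\prod_{i=1}^m\kappa(M^i\tau-T_i/q).$$
An integer has at most one expansion $\sum_{i=0}^mv_iM^i$ with $|v_i|<M/2$. Hence, for all $t_i$ and every trigonometric polynomial $F$ of degree at most $2D$,
$$\int F(\tau)\prod_{i=1}^m\kappa(M^i\tau-t_i)\,d\tau=\int F .\tag{4.2}$$
In particular, $g_{u,x}$ is a probability density. For a valid key $x$, set
$$g_x=(1-\eta)g^*+\frac\eta J\sum_{u=1}^Jg_{u,x}.$$
We have $\|f_x-f^*\|_s^2\le2/K$ and $d_{TV}(g_x,g^*)\le1/q$. Therefore $(f_x,g_x)\in\mathcal U$.

### 4.3 Simulation and rigidity

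The following law uses a different shape for each test, and can be sampled without solving $\Sigma$. With $\mathbf 0$ the zero key, let
$$\mathbb Q=(1-\eta)\,\mathbb P_{f_{\mathbf 0},g^*}+\frac\eta J\sum_{u=1}^J\mathbb P_{f_{x^u},\,g_{u,x^u}}.$$

**Proposition 4.2.** *If $x$ is valid, then $d_{TV}(\mathbb P_{f_x,g_x},\mathbb Q)\le CK^{-r-1}$.*

The next lemma turns the checks into polynomials of degree four. Both statements are proved in Appendix B.

**Lemma 4.3.** *For each test $u$, there is a polynomial $Q_u$ of degree at most $4$ in $(Z_k,\overline{Z_k})_{k\in S}$, whose coefficients have absolute sum at most $K$, with the following properties. For every key $x$, the function*
$$\Phi_{u,x}(\tau)=Q_u\big((\chi(\phi_x(k)-k\tau))_{k\in S}\big)$$
*is real, and:*

*i) if $x$ is not valid, then $\Phi_{u,x}\ge0$ on $\mathbb T$ for some $u$;*

*ii) if $x$ is valid, then $\int\Phi_{u,x}\,g_x\le-\eta$ for every $u$.*

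We deduce that every shape that fits the law contains the solution. Put $C_1=4\sigma+6$ and
$$d_S(f',f)=\min_\tau\max_{k\in S}|\theta_k(f')\chi(-k\tau)-\theta_k(f)| .$$
Note that $d_S\le d_F$.

**Proposition 4.4.** *Suppose that $\Sigma$ has exactly one solution, and let $x$ be the valid key.*

*i) Let $f'\in L^2$, $g'\in\mathfrak M$ and $H=d_H(\mathbb P_{f',g'},\mathbb P_{f_x,g_x})$. If $H\le K^{-C_1}$, then $d_S(f',f_x)\le K^{C_1}H$.*

*ii) Given any rational trigonometric polynomial $f'$ with $d_S(f',f_x)\le K^{-C_1}$, one can compute $x$ in polynomial time.*

*Proof.* **Point 1: the shape $f'$ is close to some $f_{x'}$ on $S$.** Put $\delta=K^{4\sigma+1}H\le K^{-5}$. By Lemma A.2, every monomial of degree at most $4$ in the variables $Z_k=X_k/a_k$ and their conjugates has expectations under the two pairs that differ by at most $CHa^{-4}\le\delta$.

Write $\beta_k=\theta_k(f')/a_k=|\beta_k|\chi(\alpha_k)$. After translating $f'$ and $g'$ in opposite directions, we may assume $\alpha_1=0$.

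The monomial $|Z_k|^2$ gives $\big||\beta_k|-1\big|\le\delta$. Suppose that $k,l,k+l\in S$ and $\phi_x(k)+\phi_x(l)=\phi_x(k+l)$. The monomial $Z_kZ_l\overline{Z_{k+l}}$ does not depend on the shift. It gives $|\beta_k\beta_l\overline{\beta_{k+l}}-1|\le\delta$, and hence
$$|\alpha_k+\alpha_l-\alpha_{k+l}|\le\delta .\tag{4.3}$$

Every frequency $k>1$ of type (a) or (b) is a sum of two smaller frequencies of these types. By induction, $|\alpha_k|\le(k-1)\delta$ for all of them.

For $h\in\mathcal L$, (4.1) and (4.3) give $|\alpha_{jk_h}-j\alpha_{k_h}|\le q\delta$ for $j\le q$. Since $qk_h$ is of type (b), we get $|q\alpha_{k_h}|\le2K\delta$. So there is $x'_h\in\mathbb F_q$ with $|\alpha_{k_h}-x'_h/q|\le2K\delta/q$. This defines a key $x'$ with $|\alpha_k-\phi_{x'}(k)|\le3K\delta$ on $S$. Therefore
$$|\beta_k-\chi(\phi_{x'}(k))|\le K^2\delta\qquad(k\in S).\tag{4.4}$$

**Point 2: positivity forces $x'=x$.** Otherwise $x'$ is not valid. Take $u$ from Lemma 4.3 i). By (4.4), replacing the $\beta_k$ by $\chi(\phi_{x'}(k))$ changes a monomial of degree at most $4$ by at most $32K^2\delta$. Since $g'$ is a positive measure,
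$$0\le\int\Phi_{u,x'}\,dg'\le\Re\,\mathbb E_{f',g'}Q_u(Z)+32K^3\delta\le\int\Phi_{u,x}\,g_x+33K^3\delta\le-\eta+33K^3\delta<0 .$$
This is a contradiction. So $x'=x$, and (4.4) gives $d_S(f',f_x)\le K^2\delta\max_k|a_k|\le K^{C_1}H$.

**Point 3: decoding.** In ii), let $\alpha_k$ again be the phase of $\theta_k(f')/a_k$. For some $\tau$, we have $|\alpha_k-k\tau-\phi_x(k)|\le K^{\sigma-C_1}$ on $S$. Hence
$$|\alpha_{k_h}-k_h\alpha_1-x_h/q|\le K^{\sigma+1-C_1}<1/(4q),$$
and rounding gives $x_h$. ∎

### 4.4 The reduction

We use the theorem of Valiant and Vazirani [VV86]. There is a randomized polynomial-time map on circuits that preserves unsatisfiability, and that sends a satisfiable circuit of size $N_0$ to one with exactly one satisfying input with probability at least $c/N_0$.

*Proof of Theorem 2.2.* Suppose that an efficient estimator attains the rate $\rho_n$ on $\mathcal U$. Given $\Sigma$ and $r$, set $n=K^r$. Run the estimator on $n$ independent draws from $\mathbb Q$, decode its output as in Proposition 4.4 ii), and check whether the result solves $\Sigma$.

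This takes time polynomial in $n$. Indeed, $g_{u,x^u}$ is a trigonometric polynomial of degree less than $K$, given as an average of $q^d\le K$ explicit products. A shift is drawn by inverting its distribution function, and Fourier coefficients of the curves are generated on request. The estimator reads polynomially many digits, and the Gaussian density is bounded. So polynomial working precision changes the law of the digits read by $o(1)$.

Suppose that $\Sigma$ has exactly one solution and that
$$2\rho_n\le K^{-2C_1}.\tag{4.5}$$
By Proposition 4.2, the simulated sample is within $C/K$ of $\mathbb P_{f_x,g_x}^{\otimes n}$ in total variation. With probability at least $1/2-o(1)$, there is therefore a $g'$ with $d_H(\mathbb P_{\hat f,g'},\mathbb P_{f_x,g_x})\le K^{-2C_1}$. By Proposition 4.4, the procedure then finds the solution.

Now start from a circuit of size $N_0$. Apply the Valiant–Vazirani map and convert the result into a Boolean system. Pad it with new unknowns and equations $b_k=1$ to a size $N=N_0^{c_0}$, where $c_0$ is an absolute integer. Repeating the whole procedure $O(N_0)$ times decides satisfiability with one-sided error, in time polynomial in $n$. It remains to choose $r$ so that (4.5) holds.

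i) If $\rho_n=n^{-\alpha}$, take a constant $r\ge(2C_1+1)/\alpha$. Then (4.5) holds and $n$ is polynomial in $N_0$. Hence NP = RP.

ii) If $\rho_n=\rho_n(C)$, take $r=\lceil N_0^{\delta_0/3}\rceil$. With absolute constants,
$$(\log K)^2\lesssim r\log q\,\log K=\log q\,\log n,\qquad\log q\lesssim\log N_0\lesssim\delta_0^{-1}\log\log n .$$
So (4.5) holds once $C$ is a large multiple of $C_1/\sqrt{\delta_0}$. The running time is $\exp(O(r^2\log q))=\exp(O(N_0^{2\delta_0/3}\log N_0))$, which contradicts (H). ∎

**Remark 4.5 (smooth shift densities).** Let $\nu>0$. The conclusions of Theorem 2.2 also hold on $\{\|f\|_s\le A,\ \|g\|_\nu\le A'\}$, for $A'$ large enough depending on $\nu$. The constant $C$ then depends on $\nu$ as well.

To see this, fix a rational spline density $g^\circ\in\mathcal H_\nu$ supported in $[1/2,3/4]$. Take $f^*=0$, $g^*=g^\circ*\kappa$ and $\eta=K^{-\lceil\nu\rceil-1}$. Since $\|g_{u,x}\|_\nu\le2K^{\nu+1/2}$, we have $\|g_x\|_\nu\le\|g^\circ\|_\nu+1$.

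Proposition 4.2 uses only that $g^*$ has degree at most $D$. Since $u/q\le1/4$, the tail bound (B.2) replaces the first term of (B.3) by $e^{-q^7}=o(\eta)$, so Lemma 4.3 still holds. It then suffices to increase $C_1$ by $\lceil\nu\rceil+1$.

### 4.5 Generic truths and recovery of the shape

*Proof of Theorem 2.3.* Fix an efficient estimator, a rational $\alpha>0$ and an integer $n_0$. Let $\mathcal C$ be the set of $(f,g)\in\Theta$ such that
$$\Pr\big(\ell(\hat f;f,g)\le n^{-\alpha}\big)\ge1/2\qquad\text{for all }n\ge n_0 .$$

This set is closed. Indeed, let $(f_i,g_i)\in\mathcal C$ tend to $(f,g)$, and fix $n\ge n_0$. By Lemma A.3, the laws of the samples converge in total variation, and $\ell(\cdot\,;f_i,g_i)\to\ell(\cdot\,;f,g)$ uniformly. So $\Pr(\ell(\hat f;f,g)\le n^{-\alpha}+t)\ge1/2$ for every $t>0$, and hence for $t=0$.

Every nonempty open subset of $\Theta$ contains a set $\mathcal U$ as in Theorem 2.2. So $\mathcal C$ has empty interior. There are countably many sets $\mathcal C$, and $\Theta$ is completely metrizable. By Baire's theorem, the complement of their union is a dense $G_\delta$. This proves i).

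For ii), Lemma A.3 gives
$$\ell(\hat f;f^0,g^0)\le d_F(\hat f,\tilde f)+d_H(\mathbb P_{\tilde f,\tilde g},\mathbb P_{f^0,g^0}).$$
For a sampler, the right side is polynomially small with probability at least $2/3-o(1)$. This contradicts i). ∎

*Proof of Theorem 2.4.* The upper bounds follow from Theorem 2.1 and the definition of $\mathcal S(C_0,\gamma)$.

For the lower bounds, take $f^*=0$ and $g^*=1$. Since $d_S\le d_F$, Proposition 4.4 ii) shows that the reduction of Section 4.4 works for the loss $d_F$. It remains to check that $(f_x,g_x)\in\mathcal S(C_0,\gamma)$ when $\Sigma$ has exactly one solution.

Let $(f',g')\in\Theta(2A)$ and $H=d_H(\mathbb P_{f',g'},\mathbb P_{f_x,g_x})$. Use (A.1) for $|k|\le L$ and the Sobolev bounds for $|k|>L$. This gives
$$\sum_k\big||\theta_k(f')|^2-|\theta_k(f_x)|^2\big|\le C\inf_{L\ge1}(LH+L^{-2})\le CH^{2/3}.\tag{4.6}$$

If $H\le K^{-2C_1}$, apply Proposition 4.4 on $S$ and (4.6) outside $S$. We get
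$$d_F(f',f_x)^2\le K^{2C_1+1}H^2+CH^{2/3}\le CH^{2/3}.$$
If $H>K^{-2C_1}$, then $\|f_x\|_{L^2}^2\le1/K\le H^{1/(2C_1)}$, and (4.6) gives $\|f'\|_{L^2}^2\le CH^{1/(2C_1)}$.

In both cases $d_F(f',f_x)\le C_0H^\gamma$, with $\gamma=1/(4C_1)$ and $C_0=C_0(s,A)$. ∎

## 5. Concluding remarks

The exponent $1/2$ has the same origin in both bounds. Among frequencies below $K$, moments of order $O(\log K)$ leave only $O(\log K)$ phases to guess. These moments cost $\exp(O(\log^2K))$ curves. Our construction hides an NP-hard problem from all moments up to an order comparable to $\log K/\log\log K$. A factor $\sqrt{\log\log n}$ remains between the two exponents, and we do not know which is sharp.

The hard shapes have large gaps in their spectrum, so there is no conflict with efficient methods for non-vanishing Fourier coefficients. Theorem 2.3 is a statement about Baire category, and it asserts failure for infinitely many $n$. It does not settle the cost of sampling when the truth is itself drawn from the prior.

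Finally, the proof uses the fact that $g^0$ is unknown, since the shift law carries the zero-knowledge proof. It does not give the polynomial-time rate for a known shift law.

## Appendix A. Gaussian mixtures

The first lemma is the classical expansion in moments; see [BNR20] for its use in this model.

**Lemma A.1.** *Let $X,X'$ be bounded random vectors in $\mathbb C^I$, with $I$ finite, independent of $\xi$. The laws $P,P'$ of $X+\xi$ and $X'+\xi$ satisfy*
$$4d_{TV}(P,P')^2\le\sum_{\alpha,\beta\in\mathbb N^I}\frac{\big|\mathbb EX^\alpha\overline X^\beta-\mathbb EX'^\alpha\overline{X'}^\beta\big|^2}{\alpha!\,\beta!}.$$

*Proof.* The left side is at most $\|\mathbb E\Lambda_X-\mathbb E\Lambda_{X'}\|_{L^2(\Gamma)}^2$. Compute this norm with (2.1), and expand $\exp(\langle\vartheta,\vartheta'\rangle+\overline{\langle\vartheta,\vartheta'\rangle})$ in monomials. ∎

**Lemma A.2.** *Let $H=d_H(\mathbb P_{f,g},\mathbb P_{f',g'})$, and let $\theta,\theta'$ be the coefficients of $f,f'$. For every $k$,*
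$$\big||\theta_k|^2-|\theta'_k|^2\big|\le\sqrt2\,H\,(|\theta_k|^2+|\theta'_k|^2+2).\tag{A.1}$$
*If $H\le1/4$ and $\sup_k|\theta_k|\le B$, then the two expectations of any monomial of degree at most $4$ in $(X_k,\overline{X_k})$ differ by at most $C(B)H$.*

*Proof.* By the Cauchy–Schwarz inequality, any statistic $G$ satisfies
$$|\mathbb EG-\mathbb E'G|\le H\,(2\mathbb E|G|^2+2\mathbb E'|G|^2)^{1/2}.\tag{A.2}$$
The statistic $|Y_k|^2-1$ has mean $|\theta_k|^2$ and second moment $(|\theta_k|^2+1)^2$. This gives (A.1). For $H\le1/4$, it follows that $|\theta'_k|^2\le3B^2+2$.

On polynomials, the map $G\mapsto\mathbb EG(\cdot+\xi)$ is the identity plus a map that lowers the degree, so it is invertible. Each monomial of degree at most $4$ in $X$ thus has an unbiased polynomial estimator of the same degree. Its second moment is at most $C(B)$ under both laws. Apply (A.2). ∎

**Lemma A.3.** *We have $d_H(\mathbb P_{f,g},\mathbb P_{f',g})\le\|f-f'\|_{L^2}$. The map $(f,g)\mapsto\mathbb P_{f,g}$ is continuous on $\Theta$ for $d_H$.*

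*Proof.* For a fixed shift, the squared distance is $2(1-e^{-\|f-f'\|^2/4})$. Joint convexity of $d_H^2$ gives the first claim. By (2.1),
$$\|\Lambda_{f,g}-\Lambda_{f,g'}\|^2_{L^2(\Gamma)}=\iint e^{2\Re\langle\theta\bullet\tau,\theta\bullet\tau'\rangle}\,d(g-g')(\tau)\,d(g-g')(\tau').$$
The kernel is continuous, so this tends to $0$ when $g'\to g$ weakly. ∎

## Appendix B. Tools for the proof of Theorem 2.2

### B.1 Proof of Proposition 4.2

We compare the two mixtures component by component. Frequencies outside $I=S\cup\{|k|\le K_0\}$ carry only independent noise and can be ignored. Call $k\in I$ *low* if $|k|\le K_0$, and *high* otherwise.

**Step 1: the form of a monomial.** Take a monomial in $(X_k,\overline{X_k})_{k\in I}$ with at most $q^2$ low factors and at most $r$ high factors. For the shape $f_x$ and the shift $\tau$, it equals
$$c\,\chi\Big(\sum_{h\in\mathcal L}n_hx_h/q-\omega\tau\Big),$$
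where $c$ and the integers $n_h,\omega$ do not depend on $x$.

Let $r_1$ be the number of high factors of type (a), and $r_2$ the number of other high factors. At most $r_2$ of the $n_h$ are nonzero. Write
$$\omega=\sum_{i=0}^m(w_i+w'_i)M^i .$$
Here $w$ is the signed sum of the digit vectors of the high factors of type (a), with the signed low frequencies added at position $0$. The vector $w'$ is the signed sum of the digit vectors of the other high factors. Then:

* $w$ has at most $r_1+1$ nonzero entries, and $|w_i|\le(r+1)M$;
* $w'_0=0$, $|w'_i|\le rq^2\le D$, and $(w'_i)_{i\ge1}\equiv\sum_hn_hh\pmod q$.

**Step 2: carries.** If $\omega$ has no expansion $\sum_{i=0}^mv_iM^i$ with $|v_i|\le D$, the monomial has mean zero under $g^*$ and under every $g_{u,x}$. Otherwise, put $b=v-w'$. Then $|b_i|\le M/4$ and $\sum_i(b_i-w_i)M^i=0$.

We claim that $b_i=0$ whenever $w_i=w_{i-1}=0$, with the convention $w_{-1}=0$. The integer $\sum_{l<i}(b_l-w_l)M^l$ is divisible by $M^i$. Its modulus is at most $M^i/2+2(r+1)M^{i-1}<M^i$, so it vanishes. It follows that $M$ divides $b_i$, which proves the claim. Thus $b$ has at most $2r_1+2$ nonzero entries.

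**Step 3: the mean does not depend on the key.** Let $\kappa_j$ be the Fourier coefficients of $\kappa$. Under $(f_x,g_{u,x})$, the monomial has mean
$$c\,\chi(-v_0u/q)\prod_{i=0}^m\kappa_{v_i}\cdot\mathbb E_{\mu_{u,x}}\,\chi\Big(-\frac1q\Big[\sum_{i\ge1}b_iT_i+\sum_hn_hy_h\Big]\Big).$$
The bracket involves at most $2r_1+2+r_2\le d/2$ wires. By Lemma 4.1 iii), the mean is the same for $x$ and for $x^u$.

Now consider $(f_x,g^*)$. Since $g^*$ has degree at most $D$, the mean vanishes unless $v_i=0$ for all $i\ge1$. In that case
$$(b_i)_{i\ge1}+\sum_hn_hh\equiv0\pmod q .$$
By Lemma 4.1 iv), $q$ divides every $n_h$. So the mean is the same for $x$ and for $\mathbf 0$.

**Step 4: the remaining monomials.** The moduli $|X_k|$ depend on neither the shift nor the key. Their squares sum to a bounded number $B$ over the low frequencies, and to at most $Ka^2\le K^{-2}/2$ over the high ones. By Lemma A.1, two corresponding components satisfy
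$$d_{TV}^2\le\sum_{i>q^2\ \text{or}\ j>r}\frac{(2B)^iK^{-2j}}{i!\,j!}\le C\big(e^{-q^2}+K^{-2r-2}\big).$$
Since $r\log K=O(d^2\log q)=O(q\log q)$, the first term is negligible. Convexity of $d_{TV}$ ends the proof. ∎

### B.2 Proof of Lemma 4.3

**Step 1: counting failed checks.** Let
$$\Delta(t)=\Big|\frac1q\sum_{j=0}^{q-1}\chi(jt)\Big|^2 .$$
This nonnegative polynomial has degree less than $q$, and its coefficients have absolute sum $1$. It satisfies $\Delta(b/q)=\mathbf 1_{b=0}$ for $b\in\mathbb F_q$, and $\sum_{b\in\mathbb F_q}\Delta(t-b/q)=1$.

To a check of the test $u$, attach the function
$$t\in\mathbb T^m\ \longmapsto\ \sum_{(b_h)}\ \prod_h\Delta\big(h\cdot t-(x_h+b_h)/q\big).$$
The product runs over the at most three wires of the check, and the sum over the wire values that violate it. This function takes values in $[0,1]$. Let $V_{u,x}$ be the sum of these $2d+1$ functions.

At $t=T/q$, the value of $V_{u,x}$ is the number of checks that $T$ fails. By Bernstein's inequality in each wire, $V_{u,x}$ is Lipschitz for the $\ell^1$ distance, with constant $(2d+1)\cdot3\cdot2\pi q\cdot q\le q^4$. Put
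$$W_{u,x}(t)=V_{u,x}(t)+q^7\sum_{i=1}^m\sin^2(\pi qt_i)\in[0,q^8],$$
$$\Phi_{u,x}(\tau)=\kappa(\tau-u/q)\Big(W_{u,x}(M\tau,\dots,M^m\tau)-\frac12\Big).$$

Let $Z_k=\chi(\phi_x(k)-k\tau)$. By (4.1), $Z_{jk_h}=\chi(-j(k_h\tau-x_h/q))$ for $1\le j\le q$. Also $Z_j=\chi(-j\tau)$ for $1\le j\le D$. So each factor $\Delta$, each $\sin^2$, and $\kappa(\tau-u/q)$ is an affine function of the $Z_k$ and $\overline{Z_k}$, with coefficients that do not depend on $x$. This defines $Q_u$, of degree at most $4$.

The normalising constant $\binom{2D}D4^{-D}$ lies in $[1/(2\sqrt D),1/\sqrt D]$. Hence
$$\kappa(t)\le2q^{11}e^{-D|t|^2},\qquad\int\kappa^2\ge q^{11}/3 .\tag{B.1}$$
The $\kappa_j$ are nonnegative. The coefficients of $Q_u$ therefore have absolute sum at most
$$\kappa(0)\big((2d+1)q^3+mq^7+1\big)\le2q^{19}\le K .$$

**Step 2: invalid keys.** Take $u$ from Lemma 4.1 ii). Then $V_{u,x}\ge1$ on the lattice $(q^{-1}\mathbb Z/\mathbb Z)^m$. Let $\varrho$ be the $\ell^1$ distance from $t$ to this lattice. We have $\sum_i\sin^2(\pi qt_i)\ge4q^2\varrho^2/m\ge4q\varrho^2$. Therefore
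$$W_{u,x}(t)\ge1-q^4\varrho+4q^8\varrho^2\ge15/16,$$
and $\Phi_{u,x}\ge0$.

**Step 3: valid keys.** By (B.1), a product of at most $m+2$ values of $\kappa$, one of them taken at a point with $|t|\ge q^{-7}$, is at most
$$(2q^{11})^{m+2}e^{-q^8}\le q^{-8}e^{-q^7}.\tag{B.2}$$

If $u'\ne u$, one of $|\tau-u/q|$ and $|\tau-u'/q|$ exceeds $q^{-7}$. Hence $\int\Phi_{u,x}\,g_{u',x}\le e^{-q^7}$.

Next, let $T$ be in the support of $\mu_{u,x}$, so that $V_{u,x}(T/q)=0$. If $|t_i-T_i/q|\le q^{-7}$ for all $i$, then
$$W_{u,x}(t)\le q^{-2}+\pi^2q^{-4}\le1/4 .$$
In the opposite case, (B.2) applies. So for every $\tau$,
$$\Big(W_{u,x}(M\tau,\dots,M^m\tau)-\frac14\Big)\,\kappa(\tau-u/q)^2\prod_{i=1}^m\kappa(M^i\tau-T_i/q)\le e^{-q^7}.$$
Integrate with (4.2) and average over $T$. By (B.1), this gives $\int\Phi_{u,x}\,g_{u,x}\le-q^{11}/12+e^{-q^7}$.

Adding the components and using $J\le q/4$, we obtain
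$$\int\Phi_{u,x}\,g_x\le q^8\int\kappa(\tau-u/q)\,g^*(\tau)\,d\tau-\eta\,q^{10}/3+e^{-q^7}.\tag{B.3}$$
The first term is at most $q^8\|g^*\|_\infty$, and $\eta=1/q$. For large $q$, the right side is at most $-\eta$. ∎
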